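# On the Last-Iterate Rate of the Stochastic Three Points Algorithm for Smooth Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

El Bakkali El Kadi and Saadi proved that the gradient at the last iterate of the stochastic three points (STP) algorithm tends to zero on smooth functions that are bounded below. Their result assumes bounded directions and step sizes that are square summable but not summable, and it gives no rate. We study how far it can be improved.

With square-summable step sizes there is no rate, in expectation or almost surely, for any direction distribution with a finite second moment. A rate becomes possible when square summability is given up. With Gaussian directions and suitably scaled step sizes proportional to $t^{-1/4}$, we prove $\mathbb E\|\nabla f(\theta^T)\|=O(d^{3/4}\sqrt{L\Delta}\,T^{-1/4})$ for every $T$ and every $L$-smooth function on $\mathbb R^d$ with initial gap at most $\Delta$. Our main lower bound shows that the exponent $1/4$ is optimal for Gaussian directions in every dimension $d\ge7$. It covers all deterministic step size sequences, including non-monotone ones tuned to the horizon.

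The distribution of the directions matters. Coordinate directions admit no uniform rate with any deterministic step sizes. Directions uniform on the sphere, for $d\ge2$, attain $O(T^{-1/4})$ with a constant step tuned to the horizon. They admit no uniform rate with non-summable step sizes that decrease strictly to zero.

## 1 Introduction

Consider the problem
$$\min_{\theta\in\mathbb R^d}f(\theta),$$
where $f$ is smooth, possibly nonconvex, and accessible only through its values. The STP algorithm of Bergou et al. (2020) draws a random direction and keeps the best of three points.

> **Algorithm 1 (STP).** Given $\theta^1$, step sizes $\alpha_t>0$ and a distribution $\mathcal D$ on $\mathbb R^d$, repeat for $t=1,2,\dots$:
> 1. Draw $s_t\sim\mathcal D$, independently of the past.
> 2. Let $\theta^{t+1}$ minimize $f$ over $\{\theta^t,\ \theta^t+\alpha_ts_t,\ \theta^t-\alpha_ts_t\}$.

The known rates for smooth nonconvex functions concern the best iterate or a randomly selected one. Bergou et al. (2020) obtain $O(\sqrt{d/T})$ in expectation. Peng et al. (2026) refine the dimension dependence under a curvature trace bound, again returning a random iterate. Xia and Yuan (2026) give oracle lower bounds in high dimension. These results do not control the gradient at $\theta^T$, which is the point of lowest value and the natural output.

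El Bakkali El Kadi and Saadi (2025, Theorems 2 and 3) address this point. For bounded, nondegenerate directions, and step sizes with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, they prove that $\|\nabla f(\theta^T)\|\to0$ almost surely and in expectation. This is the only entry without a rate in their summary table.

Results for first-order methods suggest that no rate should exist. Drori and Shamir (2020, Theorem 1) rule out dimension-free bounds for any fixed iterate of a broad class of methods, by arranging for the output to land on a steep part of the objective. For gradient descent without noise, their example is one-dimensional. Li and Tan (2026) use sparse gradient peaks to obstruct last-iterate rates for Muon. Dutta et al. (2023) ask which additional assumptions on a nonconvex objective give last-iterate guarantees for SGD.

**Our Contribution & Related Work.** We first show that the $o(1)$ of El Bakkali El Kadi and Saadi cannot be improved under their step size conditions (Theorem 1). The construction adapts the steep regions and sparse peaks just mentioned. It works because square-summable steps make the progress of STP predictable up to a bounded error.

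Larger steps remove this predictability. For Gaussian directions and slowly varying step sizes, the probability that STP first enters a given sublevel set at a given large time $T$ is $O(\sqrt{d/T})$, for *every Borel objective* (Theorem 2). This yields the rate $T^{-1/4}$ on smooth functions (Theorem 3). To our knowledge, it is the first last-iterate rate for STP that assumes only smoothness and a lower bound on $f$.

The difficulty is that STP has no additive noise. The objective chooses among three points at each step, and it could try to use these choices to keep time exactly. Lemma 1 shows that this is impossible with Gaussian directions. Turning an overlap between laws at different times into aperiodicity is the idea behind the zero–two law of Ornstein and Sucheston (1970). Comparing successive laws through entropy increments is an idea from random walk theory; see Benjamini et al. (2015). Our martingale argument is a discrete relative of reverse Poincaré inequalities (Bakry et al., 2014).

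Our main lower bound states that, for Gaussian directions and $d\ge7$, no deterministic step size sequence beats $T^{-1/4}$ (Theorem 4). In this setting, making the last gradient smaller than $\epsilon$ in expectation takes $\Theta(\epsilon^{-4})$ iterations for fixed $d$, while $O(\epsilon^{-2})$ suffice for the best iterate. The hard function joins a tube to a parabolic ridge. The ridge is a classical test function for evolution strategies (Oyman et al., 1998). The motion across the tube is a Metropolis walk in a convex body (cf. Lovász and Simonovits, 1993). We prove all the estimates that we need for both.

Finally, Theorem 5 shows that distributions with comparable best-iterate guarantees can behave very differently at the last iterate. Table 1 collects the results.

**Table 1.** Worst-case value of $\mathbb E\|\nabla f(\theta^T)\|$, for fixed $d$, $L$ and $\Delta$.

| Directions | Step sizes | Rate | Ref. |
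|---|---|---|---|
| Finite second moment | $\sum\alpha_t^2<\infty$ | $\Theta(1)$ | Thm 1 |
| Gaussian | $\alpha t^{-p}$, $\frac14\le p<\frac12$ | $\Theta(T^{p-1/2})$ | Thms 1, 3 |
| Gaussian, $d\ge7$ | any deterministic sequence | $\Omega(T^{-1/4})$ | Thm 4 |
| Coordinate | any deterministic sequence | $\Theta(1)$ | Thm 5 |
| Sphere, $d\ge2$ | strictly decreasing to $0$, $\sum\alpha_t=\infty$ | $\Theta(1)$ | Thm 5 |
| Sphere, $d\ge2$ | constant, equal to $\alpha T^{-1/4}$ | $O(T^{-1/4})$ | Thm 5 |

## 2 Problem setup and assumptions

We take $\theta^1=0$ unless stated otherwise. Norms are Euclidean and step sizes are deterministic. Ties in Algorithm 1 are broken in the order in which the three points are listed.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(\theta^1)-\inf f\le\Delta$.

Let $\mathcal F$ be the class of these functions, for given $L,\Delta>0$. For given $\mathcal D$ and step sizes, define
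$$\mathcal E_T=\sup_{f\in\mathcal F}\mathbb E\|\nabla f(\theta^T)\|.$$
Smoothness gives $\|\nabla f(\theta)\|^2\le2L(f(\theta)-\inf f)$, and STP never increases $f$. Hence we always have
$$\mathcal E_T\le\sqrt{2L\Delta}.\tag{1}$$

The following assumptions are used only where they are named.

**Assumption 2.** $\mathbb E_{s\sim\mathcal D}\|s\|^2<\infty$.

**Assumption 3.** $\mathcal D=N(0,I_d/d)$.

**Assumption 4.** $|\log(\alpha_{t+1}/\alpha_t)|\le1/t$ for all $t\ge1$.

Assumption 2 holds for every distribution allowed by El Bakkali El Kadi and Saadi (2025). Assumption 4 holds for $\alpha_t=\alpha t^{-p}$ with $0\le p\le1$.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The *overlap* of two probability measures is the mass of their minimum, which equals one minus their total variation distance. The *oscillation* of $f$ is $\sup f-\inf f$. We write $z_-=\max(-z,0)$. All proofs are in the Appendix.

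## 3 Lower bounds for general direction distributions

In this section we use Assumption 2. Fix a unit vector $e$, and set
$$\sigma_T^2=\operatorname{Var}\big(|\langle s,e\rangle|\big)\sum_{t<T}\alpha_t^2,\qquad \rho_T=\max\big(\sigma_T,\sqrt{\Delta/L}\big).$$

**Theorem 1.** *Let Assumption 2 hold, and let $(r_T)$ be a positive sequence.*

1. *For every $T$, we have $\mathcal E_T\ge\Delta/(2\pi\rho_T)$.*
2. *If $r_T\rho_T\to0$, there is a single $f\in\mathcal F$ such that*
$$\limsup_{T\to\infty}\frac{\mathbb E\|\nabla f(\theta^T)\|}{r_T}=\infty\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\|\nabla f(\theta^T)\|}{r_T}=\infty\ \text{ a.s.}$$
3. *Suppose that $r_T\to0$, $\mathbb E|\langle s,e\rangle|>0$, $\sum\alpha_t=\infty$ and $\sup_t\alpha_t\|s_t\|<\infty$ a.s. Then the almost sure conclusion of part 2 holds for some $f\in\mathcal F$.*

**Remark 1.** If $\sum\alpha_t^2<\infty$, then $\rho_T$ is bounded, so part 2 applies to every $r_T\to0$. Thus no rate can be added to Theorems 2 and 3 of El Bakkali El Kadi and Saadi (2025), even with a constant depending on $f$. Part 3 shows that larger steps, such as $\alpha t^{-1/4}$ with Gaussian directions, still give no almost sure rate. This leaves the rate in expectation when $\sum\alpha_t^2=\infty$.

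## 4 Convergence analysis for Gaussian directions

Throughout this section, Assumption 3 holds.

### 4.1 Upper bound for the final iterate

The first lemma says that the position of STP cannot reveal the exact number of iterations performed.

**Lemma 1.** *Run STP with Gaussian directions and a constant step size, on any Borel function and from any point. Let $\mu_k$ be the law of its position after $k$ steps, and let $m=41d$. There are $k\ge0$ and $j\in\{1,2\}$, with $k+j\le m$, such that $\mu_k$ and $\mu_{k+j}$ have overlap at least $1/500$.*

Applying this to successive blocks of iterations shows that hitting times cannot concentrate.

**Theorem 2.** *Let Assumptions 3 and 4 hold. For every Borel $f:\mathbb R^d\to\mathbb R$, every $\lambda\in\mathbb R$ and every $T\ge10^6d^2$,*
$$\mathbb P\big(f(\theta^{T+1})\le\lambda<f(\theta^T)\big)\le2\cdot10^4\sqrt{d/T}.$$

Integrating over $\lambda$ bounds the expected decrease at iteration $T$, which in turn bounds the gradient.

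**Theorem 3.** *Let Assumptions 1, 3 and 4 hold. For every $T\ge1$,*
$$\mathbb E\|\nabla f(\theta^T)\|\le C\left(\frac{d\,\Delta}{\alpha_T\sqrt T}+\sqrt d\,L\alpha_T\right).$$
*In particular, the step sizes $\alpha_t=d^{1/4}\sqrt{\Delta/L}\;t^{-1/4}$ give $\mathcal E_T\le Cd^{3/4}\sqrt{L\Delta}\,T^{-1/4}$ for every $T$.*

**Remark 2.** Let $\alpha_t=\alpha t^{-p}$ with any $\alpha>0$ and $1/4\le p<1/2$. Then $\rho_T=\Theta(T^{1/2-p})$, so Theorems 1 and 3 give $\mathcal E_T=\Theta(T^{p-1/2})$ in every fixed dimension. By part 2 of Theorem 1, no smaller order holds even with a constant depending on $f$.

### 4.2 Lower bound for all step size sequences

Theorem 1 becomes weak when some steps are large. It therefore leaves open whether mixing large and small steps could recover the best-iterate rate $T^{-1/2}$. The next theorem excludes this.

**Theorem 4.** *Let Assumption 3 hold and let $d\ge7$. For every $T\ge1$ and every deterministic choice of $\alpha_1,\dots,\alpha_{T-1}>0$,*
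$$\mathcal E_T\ge c\sqrt{L\Delta}\;T^{-1/4}.$$
*The step sizes may depend on $T$, $d$, $L$ and $\Delta$, and they need not be monotone.*

The hard function has two parts. The first is a long, almost flat tube, whose width is chosen from the step sizes so that STP reaches its end at a predictable time. The tube leads into a parabolic ridge, where the gradient is of order at least $T^{-1/4}$ and no step size permits fast progress. With constant probability, STP is still on the ridge at time $T$.

**Remark 3.** Theorems 3 and 4 determine the optimal dependence on $T$, $L$ and $\Delta$ in every fixed dimension $d\ge7$. We do not determine the dependence on $d$, which lies between $1$ and $d^{3/4}$. We also do not determine the best arbitrary step size sequence for $d\le6$.

## 5 Convergence analysis for other direction distributions

Gaussian directions are unbounded, whereas El Bakkali El Kadi and Saadi (2025) assume $\|s\|\le1$. We now consider distributions that meet this restriction.

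**Theorem 5.**

1. *If $\mathcal D$ is uniform on the coordinate vectors, then $\mathcal E_T\ge\sqrt{L\Delta}/(2\pi)$ for every $T$ and every step size sequence.*
2. *Let $d\ge2$ and let $\mathcal D$ be uniform on the unit sphere. If $\alpha_t$ decreases strictly to $0$ and $\sum\alpha_t=\infty$, then $\liminf_T\mathcal E_T\ge c\sqrt{L\Delta}$.*
3. *For the distribution in part 2 and a constant step size $\alpha$, we have $\mathcal E_T\le C_d\big(\Delta/(\alpha\sqrt T)+L\alpha\big)$, where $C_d$ depends only on $d$.*
4. *Let $\mathcal D$ have density $b*b$, where $b$ is a smooth even probability density supported in the ball of radius $1/2$. Under Assumption 4, we have $\mathcal E_T\le C_{\mathcal D}\big(\Delta/(\alpha_T\sqrt T)+L\alpha_T\big)$, where $C_{\mathcal D}$ depends only on $\mathcal D$.*

**Remark 4.** Part 4 shows that the rate $T^{-1/4}$ is available for some bounded directions, without knowledge of the horizon. Parts 2 and 3 differ because, with spherical directions and distinct step sizes, the objective can hold STP at its starting point until a prescribed iteration.

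## References

- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43, 2015.
- E. H. Bergou, E. Gorbunov and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.* 30, 2020.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020. arXiv:1910.01845.
- A. Dutta, E. H. Bergou, S. Boucherouite, N. Werge, M. Kandemir and X. Li. Demystifying the myths and legends of nonconvex convergence of SGD. arXiv:2310.12969, 2023.
- T. El Bakkali El Kadi and O. Saadi. On the almost sure convergence of the stochastic three points algorithm. *ICLR*, 2025. arXiv:2501.13886.
- P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158, 2026.
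- L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.
- D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.* 41, 1970.
- A. I. Oyman, H.-G. Beyer and H.-P. Schwefel. Where elitists start limping: evolution strategies at ridge functions. *PPSN V*, 1998.
- Y. Peng, Z. Tang and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
- Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

## A Appendix

### Proof of Theorem 1

Let $y_t=\langle\theta^t,e\rangle$. If $f$ is a strictly decreasing function of $\langle\theta,e\rangle$, then
$$y_{t+1}=y_t+\alpha_t|\langle s_t,e\rangle|.$$
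This process is the same for all such $f$. Write $m_T=\mathbb Ey_T$, and note that $\operatorname{Var}(y_T)=\sigma_T^2$.

For $z\in\mathbb R$ and $\rho\ge\sqrt{\Delta/L}$, the function
$$f_{z,\rho}(\theta)=-\frac\Delta\pi\arctan\frac{\langle\theta,e\rangle-z}{\rho}$$
belongs to $\mathcal F$ and satisfies
$$\|\nabla f_{z,\rho}(\theta^T)\|=\frac{\Delta}{\pi\rho}\cdot\frac1{1+(y_T-z)^2/\rho^2}.\tag{2}$$
Every mixture $\sum_{k\ge1}2^{-k}f_{z_k,\rho'_k}$ of such functions also belongs to $\mathcal F$. The gradients of its terms point in the same direction, so their norms add.

*Part 1.* Take $f=f_{m_T,\rho_T}$ and apply Jensen's inequality to (2).

*Part 2.* Choose increasing times $T_k$ with $r_{T_k}\rho_{T_k}\le4^{-k}$, and take $f=\sum_k2^{-k}f_{m_{T_k},\rho_{T_k}}$. As in part 1,
$$\mathbb E\|\nabla f(\theta^{T_k})\|/r_{T_k}\ge2^k\Delta/(2\pi).$$
By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $|y_{T_k}-m_{T_k}|\le k\rho_{T_k}$ for all large $k$. For these $k$, (2) gives $\|\nabla f(\theta^{T_k})\|/r_{T_k}\ge2^k\Delta/(\pi(1+k^2))$.

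*Part 3.* The three-series theorem gives $y_t\to\infty$ a.s. Choose increasing $T_k$ with $\sup_{t\ge T_k}r_t\le4^{-k}$, and $z_k>0$ with $\mathbb P(y_{T_k}\ge z_k)\le2^{-k}$. Take $f=\sum_k2^{-k}f_{z_k,\sqrt{\Delta/L}}$.

Let $\tau_k$ be the first time that $y_t\ge z_k$. Almost surely, $\tau_k>T_k$ for all large $k$, and $0\le y_{\tau_k}-z_k\le\sup_t\alpha_t\|s_t\|$. By (2), the ratio $\|\nabla f(\theta^{\tau_k})\|/r_{\tau_k}$ is then at least $2^k$ times a positive random constant. ∎

### Proof of Lemma 1

After rescaling space, the chain has the form $X_{k+1}=\Psi(X_k,Z_k)$. Here the $Z_k$ are independent standard Gaussian vectors with density $g$, and $\Psi(x,z)\in\{x,x+z,x-z\}$. Let $N$ be the first $i\ge0$ with $X_{i+1}=X_i$, and let $q=\mathbb P(N<m)$.

*Case 1: $q\ge1/250$.* Put
$$V_i=\mathbb P(N=i\mid X_0,\dots,X_i),\qquad V=\sum_{i<m}V_i.$$
Deleting the step at which the chain first stays in place gives, by the Markov property,
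$$\mathbb P(X_m\in A,\ N=i)=\mathbb E\big[V_i\,\mathbf 1_{X_{m-1}\in A}\big]\qquad(i<m).$$
Hence both $\mu_m$ and $\mu_{m-1}$ dominate the measure $A\mapsto\mathbb E[\min(V,1)\mathbf 1_{X_{m-1}\in A}]$.

We have $\mathbb EV=q$. Since $\mathbb E[\sum_{l\ge i}V_l\mid X_0,\dots,X_i]\le1$, we also have $\mathbb EV^2\le2q$. The overlap is therefore at least
$$\mathbb E\min(V,1)\ge\mathbb E[V-V^2/4]\ge q/2\ge1/500.$$

*Case 2: $q<1/250$.* Modify $\Psi$ by replacing the value $x$ with $x+z$. This changes each $\mu_k$, $k\le m$, by at most $q$ in total variation. From now on, $X$ denotes the modified chain. Its transition density is at most $2g(y-x)$.

For $k\ge1$, let $g_k$ be the density of $X_k$ and let $H_k=-\int g_k\log g_k$. We have $g_k\le2^k(2\pi k)^{-d/2}$, so
$$H_d\ge\tfrac d2\log(2\pi d)-d\log2.$$
The quantities $M_k=(\mathbb E\|X_k-X_0\|^2)^{1/2}$ satisfy $M_{k+1}^2\le M_k^2+2M_k+d$. By induction, $M_k\le k+\sqrt{kd}$. In particular, all $H_k$ are finite and $M_m\le2m$. Gaussians maximize entropy for a given second moment, so
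$$H_m\le\tfrac d2\log(8\pi e\,m^2/d).$$
It follows that $H_m-H_d\le d\log(164\sqrt e)<6d$. Since $m-d=40d$, some $k\in[d,m-2]$ satisfies $H_{k+2}-H_k\le0.3$.

Let $\psi_i=\sqrt{g_i}$, and let $S$ be convolution with $g$ on $L^2(\mathbb R^d)$. The bound on the transition density and Jensen's inequality give
$$\langle\psi_i,S\psi_{i+1}\rangle\ge\frac12\,\mathbb E\sqrt{\frac{g_{i+1}(X_{i+1})}{g_i(X_i)}}\ge\frac12e^{-(H_{i+1}-H_i)/2}.$$
Add these inequalities for $i=k$ and $i=k+1$. Since $S$ is self-adjoint,
$$\langle\psi_k+\psi_{k+2},S\psi_{k+1}\rangle\ge e^{-(H_{k+2}-H_k)/4}>0.92.\tag{3}$$

Let $\beta$ be the largest inner product between two of $\psi_k,\psi_{k+1},\psi_{k+2}$. The Fourier transform of $g$ takes values in $[0,1]$, so $\|S-\frac12I\|\le\frac12$. Thus the left side of (3) is at most
$$\tfrac12\langle\psi_k+\psi_{k+2},\psi_{k+1}\rangle+\tfrac12\|\psi_k+\psi_{k+2}\|\le\beta+\tfrac12\sqrt{2+2\beta}.\tag{4}$$
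This is less than $0.9$ when $\beta\le1/7$. Hence $\beta>1/7$.

By Cauchy–Schwarz, $(\int\sqrt{g_ig_l})^2\le2\int\min(g_i,g_l)$. Two of the three laws therefore have overlap at least $1/98$. For the original chain, their overlap is at least $1/98-2q>1/500$. ∎

**Lemma 2.** *Run STP for $n$ steps with Gaussian directions, on the same function and from the same point, with step sizes $(a_i)$ and $(b_i)$ respectively. The laws of the two trajectories are at total variation distance at most $\big(\frac d2\sum_i\log^2(a_i/b_i)\big)^{1/2}$.*

*Proof.* The trajectories are the same function of $(a_is_i)$ and $(b_is_i)$, respectively. The Hellinger affinity of these two Gaussian vectors is
$$A=\prod_i\cosh(\log(a_i/b_i))^{-d/2}\ge\exp\Big(-\tfrac d4\sum_i\log^2(a_i/b_i)\Big).$$
Their total variation distance is at most $\sqrt{1-A^2}$. ∎

### Proof of Theorem 2

Let $t_0=\lceil T/2\rceil$, $m=41d$ and $\delta=\sqrt{8d/T}$. Write $\mathbb P_{t,x}$ for the law of STP started from $x$ at time $t$. For $t_0\le t\le T$, define
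$$h_t(x)=\mathbb P_{t,x}\big(f(\theta^{T+1})\le\lambda\big),\qquad p_t(x)=\mathbb P_{t,x}\big(f(\theta^{T+1})\le\lambda<f(\theta^T)\big).$$
Both $h_t(\theta^t)$ and $p_t(\theta^t)$ are martingales with values in $[0,1]$. The probability to be bounded is $p=\mathbb Ep_t(\theta^t)$.

*Shifting time.* Let $j\in\{1,2\}$ and $t_0\le t\le T-j$. Compare the step sizes $\alpha_{t+j},\dots,\alpha_T$ with $\alpha_t,\dots,\alpha_{T-j}$. By Assumption 4, each logarithmic ratio is at most $4/T$ in absolute value. Lemma 2 and the monotonicity of STP give
$$h_{t+j}(y)\le\mathbb P_{t,y}\big(f(\theta^{T+1-j})\le\lambda\big)+\delta\le h_t(y)-p_t(y)+\delta.\tag{5}$$

*One block.* Fix $x$ and $t\in[t_0,T-m]$. Replace the next $m$ step sizes by $\alpha_t$. By Lemma 2, this changes the law of these $m$ steps by at most
$$\sqrt{2dm^3}/T\le372\,d^2/T<1/2000.$$
By Lemma 1, there are therefore $k$ and $j\in\{1,2\}$, with $k+j\le m$, and a measure $\nu$ of mass at least $1/1000$ that is dominated by the laws of both $\theta^{t+k}$ and $\theta^{t+k+j}$ under $\mathbb P_{t,x}$.

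Apply (5) at time $t+k$. For every $y$,
$$p_t(x)-\delta\le|p_{t+k}(y)-p_t(x)|+|h_{t+k}(y)-h_t(x)|+|h_{t+k+j}(y)-h_t(x)|.$$
Integrate against $\nu$. The expected absolute displacement of a martingale is nondecreasing in time, so
$$\frac{p_t(x)-\delta}{1000}\le\mathbb E_{t,x}\big|p_{t+m}(\theta^{t+m})-p_t(x)\big|+2\,\mathbb E_{t,x}\big|h_{t+m}(\theta^{t+m})-h_t(x)\big|.\tag{6}$$
This inequality no longer involves $k$, $j$ or $\nu$, and it holds for every $x$.

*Summing over blocks.* The interval $[t_0,T]$ contains $n\ge T/(3m)$ consecutive blocks of length $m$. For a martingale in $[0,1]$, the expected squared increments over these blocks sum to at most $1/4$. The expected absolute increments therefore sum to at most $\sqrt n/2$.

Put $x=\theta^t$ in (6), take expectations and sum over the blocks. This gives $n(p-\delta)/1000\le3\sqrt n/2$. Hence
$$p\le\delta+1500/\sqrt n\le2\cdot10^4\sqrt{d/T}.\qquad∎$$

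### Proof of Theorem 3

Suppose first that $T\ge10^6d^2$. By Theorem 2,
$$\mathbb E[f(\theta^T)-f(\theta^{T+1})]=\int_{\inf f}^{f(\theta^1)}\mathbb P\big(f(\theta^{T+1})\le\lambda<f(\theta^T)\big)\,d\lambda\le C\Delta\sqrt{d/T}.$$
Smoothness gives the descent inequality of Bergou et al. (2020):
$$f(\theta^{T+1})\le f(\theta^T)-\alpha_T|\langle\nabla f(\theta^T),s_T\rangle|+\tfrac L2\alpha_T^2\|s_T\|^2.\tag{7}$$
Under Assumption 3, $\mathbb E|\langle v,s\rangle|=\sqrt{2/(\pi d)}\,\|v\|$ and $\mathbb E\|s\|^2=1$. Taking expectations in (7) proves the bound.

If $T<10^6d^2$, the arithmetic–geometric mean inequality gives
$$\frac{d\Delta}{\alpha_T\sqrt T}+\sqrt d\,L\alpha_T\ge2d^{3/4}\sqrt{L\Delta}\,T^{-1/4}\ge c\sqrt{L\Delta},$$
and the bound follows from (1). ∎

### Three lemmas for Theorem 4

In Lemmas 3 and 4, points are written $\theta=(x,y)\in\mathbb R^6\times\mathbb R$. A step of size $a$ uses the trial points $\theta\pm a(\xi,\eta)$, where $(\xi,\eta)$ is standard Gaussian in $\mathbb R^7$. Define
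$$u(x,y)=\tfrac12\|x\|^2-y,\qquad Q(x,y)=\tfrac12\|x\|^2+y,\qquad v(a)=\min(a,a^{-2}).$$
The next lemma shows that $v(a)$ governs the speed of STP on the ridge $u$.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ with the following property. If $\theta'$ results from one STP step of size $a$ on $u$, from any point $\theta$, then*

1. $\mathbb E[Q(\theta')-Q(\theta)]\le C_1v(a)$;
2. $\mathbb E\,e^{-(u(\theta)-u(\theta'))/\ell}\le\exp\big(-c_1v(a)/\ell+C_1/\ell^2\big)$ *for every $\ell>0$.*

*Proof.* Put $A=(\|x+a\xi\|^2-\|x\|^2)/(2a)$. Moving to $\theta+a(\xi,\eta)$ changes $u$ by $a(A-\eta)$ and $Q$ by $a(A+\eta)$. By convexity, at most one trial point decreases $u$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. By symmetry,
$$\mathbb E[Q(\theta')-Q(\theta)]=2a\,\mathbb E[(A+\eta)\mathbf 1_{\eta>A}]=2a\,\mathbb E[\varphi(A)+A\Phi(-A)].$$
We have $\varphi(A)\le e^{-|A|}$. Also, $A\Phi(-A)\le\varphi(A)$ for $A\ge0$, and $A\Phi(-A)\le A/2$ for $A<0$. For part 1 it therefore suffices to prove
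$$J:=\mathbb E\big[2e^{-|A|}-A_-/2\big]\le C\min(1,a^{-3}).$$
Since $J\le2$, we may assume that $a$ exceeds a large absolute constant. Let $r=\|x\|$.

If $r\ge a$, the event $\{\langle x,\xi\rangle\le-r/2,\ \|\xi\|^2\le1/2\}$ has probability at least $c$. On it, $A\le-a/4$. Hence $J\le2-ca\le0$.

If $r<a$, the density of $x+a\xi$ is at most $Ca^{-6}$ everywhere, and at least $ca^{-6}$ on the ball of radius $r$ about the origin. Put $\omega=r^4/a^2$ and integrate in the variable $z=\|x+a\xi\|^2$:
$$\mathbb Ee^{-|A|}\le Ca^{-6}\int_0^\infty e^{-|z-r^2|/(2a)}z^2\,dz\le Ca^{-3}(1+\omega),$$
$$\mathbb EA_-\ge ca^{-6}\int_0^{r^2}\frac{r^2-z}{2a}\,z^2\,dz\ge ca^{-3}\omega^2.$$
Thus $J\le a^{-3}\big(C(1+\omega)-c\omega^2\big)\le Ca^{-3}$. This proves part 1.

For part 2, observe that
$$u(\theta)-u(\theta')=a\big(|\eta-\langle x,\xi\rangle|-a\|\xi\|^2/2\big)_+.$$
Conditionally on $\xi$, this stochastically dominates $Y=a(|\eta|-a\|\xi\|^2/2)_+$. In six dimensions, $\mathbb P(\|\xi\|^2\le z)$ is comparable to $\min(1,z^3)$. Hence
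$$\mathbb EY\ge\tfrac a2\,\mathbb P(|\eta|\ge1,\ \|\xi\|^2\le1/a)\ge c\,v(a),\qquad\mathbb EY^2\le Ca^2\min(1,a^{-3})\le C.$$
The inequalities $e^{-z}\le1-z+z^2/2$, for $z\ge0$, and $1+z\le e^z$ finish the proof. ∎

Next we consider motion in a tube. Let $B\subset\mathbb R^6$ be the open ball of radius $W$ about the origin. The *tube chain* starts with $\bar x_1$ uniform on $B$ and $\bar y_1$ deterministic. At time $t$ it proposes
$$\big(\bar x_t+a_t\operatorname{sgn}(\eta_t)\xi_t,\ \bar y_t+a_t|\eta_t|\big).$$
It accepts if the first component lies in $B$, and otherwise stays in place.

**Lemma 4.** *There are absolute constants $c_2,C_2>0$ such that, for all positive step sizes, $\operatorname{Var}(\bar y_t)\le C_2W^2t$. Moreover, $\mathbb E[\bar y_{t+1}-\bar y_t]\ge c_2a_t$ whenever $a_t\le W$.*

*Proof.* By scaling, take $W=1$. The vector $\operatorname{sgn}(\eta_t)\xi_t$ is standard Gaussian and independent of $|\eta_t|$. Hence $\bar x_t$ is a Metropolis chain, and its law stays uniform on $B$.

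The acceptance probability is at most $C\min(1,a_t^{-6})$. If $a_t\le1$, it is at least $c$, because $B$ contains a ball of radius $a_t/2$ lying within distance $a_t$ of the current point. This proves the second assertion.

The transition operator $P_t$ is self-adjoint and positive semidefinite on $L^2(B)$, which we equip with the uniform probability measure. Indeed, it is the sum of a restricted Gaussian convolution and multiplication by the rejection probability. Its Dirichlet form at step size $a$ is
$$\mathcal I_a(\phi)=\tfrac12\,\mathbb E\big[(\phi(\bar x+a\xi)-\phi(\bar x))^2\,\mathbf 1_{\bar x+a\xi\in B}\big],$$
with $\bar x$ uniform on $B$.

For $a\ge1$, the proposal density between any two points of $B$ is at least $ca^{-6}$. Hence $\mathcal I_a(\phi)\ge ca^{-6}\operatorname{Var}(\phi)$. For $a<1$, let $k=\lceil1/a\rceil$ and split a segment into $k$ equal pieces. Convexity of $B$ and Cauchy–Schwarz give $\mathcal I_{ka}(\phi)\le k^2\mathcal I_a(\phi)$. Since $ka\in[1,2]$, we get $\mathcal I_a(\phi)\ge ca^2\operatorname{Var}(\phi)$. Consequently, on functions of mean zero,
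$$\|P_t\|\le1-\gamma_t,\qquad\gamma_t=c\min(a_t^2,a_t^{-6})\le1.$$

Let $D_t=\bar y_{t+1}-\bar y_t$ and $e_t(x)=\mathbb E[D_t\mid\bar x_t=x]$. The bound on the acceptance probability gives $\mathbb ED_t^2\le C$ and
$$0\le e_t\le C\min(a_t,a_t^{-5})\le C\sqrt{\gamma_t}.$$
By reversibility, $\mathbb E[D_t\mid\bar x_{t+1}]=e_t(\bar x_{t+1})$. Thus, for $i<j$,
$$\operatorname{Cov}(D_i,D_j)=\big\langle e_i-\mathbb Ee_i,\ P_{i+1}\cdots P_{j-1}(e_j-\mathbb Ee_j)\big\rangle\le C(\gamma_i+\gamma_j)\prod_{i<l<j}(1-\gamma_l).$$
By telescoping, the terms $\gamma_j\prod_{i<l<j}(1-\gamma_l)$ sum over $j$ to at most $1$. Likewise, the terms $\gamma_i\prod_{i<l<j}(1-\gamma_l)$ sum over $i$ to at most $1$. Summing all the variances and covariances gives $\operatorname{Var}(\bar y_t)\le Ct$. ∎

STP uses only comparisons, so an arbitrarily small perturbation can steer it through a flat region. The following lemma makes this precise, in any dimension and for any direction distribution.

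**Lemma 5.** *Let $f_0$ be bounded with Lipschitz gradient. Let $h$ be a function for which there exist $C^2$ functions $h_k$, each bounded together with its first two derivatives, such that $h_k(\theta)=h(\theta)$ for all $k\ge k(\theta)$.*

*Let $\theta^1,\dots,\theta^T$ be random points, with $\theta^1$ deterministic. Suppose that the following hold on an event $\Omega$ of probability at least $1/2$:*

- *for each $t<T$, the point $\theta^{t+1}$ is the unique lexicographic minimizer of $(f_0,h)$ among the three STP candidates at $\theta^t$;*
- $\|\nabla f_0(\theta^T)\|\ge1$.

*Then there is a function $f$ on which STP, started at $\theta^1$, has expected gradient norm at least $1/4$ at time $T$. The oscillation of $f$ and the Lipschitz constant of its gradient exceed those of $f_0$ by at most $1$.*

*Proof.* Let $f_k=f_0+\delta_kh_k$, where $\delta_k>0$, $\delta_k\to0$ and $\delta_k\|h_k\|_{C^2}\to0$. An outcome in $\Omega$ involves finitely many candidate points. For all large $k$, the function $f_k$ orders these points lexicographically by $(f_0,h)$. STP on $f_k$, with the same directions, then follows $\theta^1,\dots,\theta^T$.

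By Fatou's lemma, the expected final gradient norm of STP on $f_k$ has lower limit at least $1/2$. Take $f=f_k$ with $k$ large. ∎

### Proof of Theorem 4

**Step 1: normalization.** Put $\ell=\sqrt T$. We prove the following statement, with an absolute constant $C_0$.

> For all $a_1,\dots,a_{T-1}>0$, there are a starting point $\theta_0\in\mathbb R^7$ and a function $f$ with $C_0$-Lipschitz gradient and oscillation at most $C_0\ell$, such that STP with standard Gaussian directions and step sizes $a_t$ satisfies $\mathbb E\|\nabla f(\theta^T)\|\ge1/4$.

To deduce the theorem, let $w=\sqrt{\Delta/(L\ell)}$ and $a_t=\alpha_t/(w\sqrt d)$. Let $\Pi$ be the projection onto the first seven coordinates. The function
$$\theta\mapsto\frac{\Delta}{C_0\ell}\,f(\theta_0+\Pi\theta/w)$$
belongs to $\mathcal F$. Its expected gradient norm at time $T$ is at least $\Delta/(4C_0\ell w)=\sqrt{L\Delta}\,T^{-1/4}/(4C_0)$.

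**Step 2: an idealized objective.** Let $\mathcal P=\{u<0\}$. For a radius $W\ge1$ chosen below, define
$$F(x,y)=\begin{cases}u(x,y)&\text{on }\mathcal P,\\ e^{-y}&\text{on }\{\|x\|<W\}\setminus\mathcal P,\\ +\infty&\text{elsewhere.}\end{cases}$$
Let $\theta^t=(x_t,y_t)$ be STP on $F$, and let $\tau$ be its entrance time into $\mathcal P$. Before time $\tau$ it follows the tube chain. From time $\tau$ on, it is STP on $u$. Ties between finite values have probability zero.

Let $K\ge3$ be a sufficiently large absolute constant, and put $R=10(8+4C_1K)$. In Steps 3 and 4 we choose $W$ and the starting point so that the event
$$\Omega=\{y_t\le R\ell\ \text{ for all }t\le T,\quad u(\theta^T)\le-\ell\}$$
has probability at least $1/2$.

We will use the following consequence of Lemma 3. Since $Q>0$ on $\mathcal P$, the process
$$Q(\theta^t)+C_1\sum_{i=t}^{T-1}v(a_i),\qquad\tau\le t\le T,$$
is a nonnegative supermartingale. Also, $y\le Q$. Condition on the history up to time $\tau$, and suppose that $Q(\theta^\tau)\le8\ell$ and $\sum_{i=\tau}^{T-1}v(a_i)\le4K\ell$. The maximal inequality then gives
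$$\mathbb P\Big(\max_{\tau\le t\le T}y_t\le R\ell\ \Big|\ \theta^1,\dots,\theta^\tau\Big)\ge0.9.\tag{8}$$

**Step 3: the case $\sum_{t<T}v(a_t)\le4K\ell$.** Take $W=1$ and start at $(0,\ell)$. Then $\tau=1$, $Q(\theta^1)=\ell$ and $u(\theta^T)\le u(\theta^1)=-\ell$. By (8), $\mathbb P(\Omega)\ge0.9$.

**Step 4: the case $\sum_{t<T}v(a_t)>4K\ell$.** Since $v\le1$, we have $\ell>4K$. Working backwards from $T$, choose $t_1<t_2<T$ such that
$$\sum_{t_1\le t<t_2}v(a_t)\in[K\ell,2K\ell],\qquad\sum_{t_2\le t<T}v(a_t)\in[K\ell,2K\ell].$$

*Choice of the radius.* Let $\Sigma(W)$ be the sum of those $a_t$ with $t_1\le t<t_2$ and $a_t\le W$. Steps with $a_t>\sqrt\ell$ contribute at most $T/\ell=\ell$ to $\sum v(a_t)$. Also, $v(a)\le8^{1-j}a$ when $j\ge1$ and $2^{j-1}<a\le2^j$, and when $j=0$ and $a\le1$. Therefore
$$(K-1)\ell\le\sum_{j\ge0:\ 2^j\le2\sqrt\ell}8^{1-j}\,\Sigma(2^j).$$
If $\Sigma(2^j)<K2^j\ell/20$ held for all these $j$, the right side would be less than $8K\ell/15<(K-1)\ell$. So we can choose $W=2^j$ with
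$$1\le W\le2\sqrt\ell,\qquad\Sigma(W)\ge KW\ell/20.$$
In particular, every point of the tube outside $\mathcal P$ has $y<W^2/2\le2\ell$.

*Choice of the starting point.* Let $x_1$ be uniform on $B$. Choose $y_1$ so that the tube chain satisfies $\mathbb E\bar y_{t_1}=-\mathbb E\bar y_{t_2}$. By Lemma 4, $\mathbb E\bar y_{t_2}\ge c_2KW\ell/40$, while both standard deviations are at most $\sqrt{C_2}\,W\ell$. In particular $y_1<0$, so the starting point is outside $\mathcal P$. For large $K$, Chebyshev's inequality gives
$$\mathbb P\big(\bar y_{t_1}\le-2\ell,\ \bar y_{t_2}\ge2\ell\big)\ge0.9.\tag{9}$$

*Long jumps into the ridge.* Call a trial point at a time $t<\tau$ a *long jump* if it lies in $\mathcal P$ and increases $y$ by at least $2\ell$. Consider the trial point $\theta^t+a(\xi,\eta)$, where $a=a_t$. Since $y_t<2\ell$, a long jump requires
$$a\eta\ge2\ell,\qquad\|x_t+a\xi\|^2<2(y_t+a\eta)<4a\eta.$$
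Given the past and $\eta$ with $a\eta\ge2\ell$, the second condition has probability at most
$$Ca^{-6}(a\eta)^3=C(\eta/a)^3\le C\eta^6/\ell^3.$$
The same bound holds for the other trial point. The probability of any long jump before time $T$ is therefore at most $CT/\ell^3=C/\ell$. This is at most $0.1$ for large $K$, because $\ell>4K$.

Suppose that the event in (9) occurs and there is no long jump. Then:

- $\tau\le t_2$, because the tube chain is in $\mathcal P$ at time $t_2$.
- $\tau>t_1$, because otherwise $y_{\tau-1}\le-2\ell$ and $y_\tau>0$, which is a long jump.
- $y_\tau<4\ell$, and hence $Q(\theta^\tau)<2y_\tau<8\ell$.

Thus the event $\Omega_0=\{t_1<\tau\le t_2,\ Q(\theta^\tau)\le8\ell\}$ has probability at least $0.8$. It is determined by the history up to time $\tau$.

*Progress on the ridge.* On $\Omega_0$, inequality (8) applies. Next, iterate part 2 of Lemma 3 over $t_2\le t<T$ and apply Markov's inequality. For large $K$,
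$$\mathbb P\big(u(\theta^{t_2})-u(\theta^T)\le\ell\ \big|\ \Omega_0\big)\le e^{1-c_1K+C_1}\le0.1.$$
On $\Omega_0$ we also have $u(\theta^{t_2})<0$, and $y_t<2\ell$ for $t<\tau$. Hence $\mathbb P(\Omega)\ge0.8\cdot0.8>1/2$. Fix a deterministic value of $x_1$ for which $\mathbb P(\Omega)\ge1/2$ still holds.

**Step 5: a smooth objective.** Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$f_0=-\frac{(u_-)^2}{\ell}\,\chi\Big(\frac y{R\ell}\Big),\qquad h=-(2+\arctan y)\,\mathbf 1_{\|x\|<W}.$$
On the support of $f_0$ we have
$$|u|\le2R\ell,\qquad\|\nabla u\|^2=1+\|x\|^2\le5R\ell,\qquad\|\nabla^2u\|=1.$$
The function $f_0$ is $C^1$ with locally Lipschitz gradient. By the product rule, its Hessian has norm at most $CR$ almost everywhere. So $\nabla f_0$ is $CR$-Lipschitz, and the oscillation of $f_0$ is at most $4R^2\ell$. On $\Omega$,
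$$\|\nabla f_0(\theta^T)\|=\frac{2\,u_-(\theta^T)}{\ell}\,\|\nabla u(\theta^T)\|\ge2.$$

Almost surely on $\Omega$, each choice made by STP on $F$ is the unique lexicographic minimizer of $(f_0,h)$. To check this, let $z$ be the chosen point and let $z'$ be another candidate.

- If $z\in\mathcal P$, then $u(z)<\min(u(z'),0)$, and the cutoff equals $1$ at $z$. Hence
$$f_0(z)=-u_-(z)^2/\ell<-u_-(z')^2/\ell\le f_0(z').$$
- If $z\notin\mathcal P$, then no candidate lies in $\mathcal P$, so $f_0$ vanishes at all three. The point $z$ is in the tube, while $z'$ is outside the tube or has smaller $y$. Hence $h(z)<h(z')$.

Finally, define $h_k$ by replacing the indicator in $h$ with a smooth function that vanishes outside $B$ and equals $1$ for $\|x\|\le W-1/k$. Lemma 5 now gives the statement in Step 1. ∎

### Proof of Theorem 5

*Part 1.* For $e=(1,\dots,1)/\sqrt d$, the variable $|\langle s,e\rangle|$ is constant. Thus $\sigma_T=0$, and Theorem 1 applies.

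*Part 2.* The conditions on the step sizes are invariant under scaling. As in Step 1 above, it suffices to find, for each large $T$, a function with oscillation at most $C$, with $C$-Lipschitz gradient, and with $\mathbb E\|\nabla f(\theta^T)\|\ge1/4$.

Let $y=\langle\theta,e\rangle$ for a unit vector $e$, and let $\mu=\mathbb E|\langle s,e\rangle|$. For large $T$, let $t_0$ be the largest index such that
$$z:=\mu\sum_{t=t_0}^{T-1}\alpha_t\ge\alpha_1+2.$$
Then $z\le2\alpha_1+2$, and $t_0\to\infty$ as $T\to\infty$.

Fix a smooth nondecreasing function $\phi$ that vanishes on $(-\infty,-2]$, has slope $1$ on $[-1,1]$, and is constant on $[2,\infty)$. Let $U$ be the union of the spheres of radii $\alpha_1,\dots,\alpha_{t_0-1}$ about the origin. Define
$$f_0=-\phi(y-z),\qquad h=-\arctan y+4\cdot\mathbf 1_U.$$
The functions $h_k$ of Lemma 5 are obtained by replacing $\mathbf 1_U$ with a smooth function equal to $1$ on $U$ and supported within distance $1/k$ of $U$.

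Run STP with the lexicographic order of $(f_0,h)$. On $U$ we have $f_0=0=f_0(0)$ and $h>0=h(0)$. So the chain stays at the origin until time $t_0$.

At time $t_0$ the trial points are outside $U$, because the step sizes are distinct. Later trial points are almost surely outside $U$, because two spheres with different centers meet in a set of zero surface measure when $d\ge2$. Thus $y_{t+1}=y_t+\alpha_t|\langle s_t,e\rangle|$ for $t\ge t_0$.

It follows that $\mathbb Ey_T=z$ and $\operatorname{Var}(y_T)\le\alpha_{t_0}z/\mu\to0$. For large $T$, we therefore have $\|\nabla f_0(\theta^T)\|=1$ with probability at least $1/2$. Lemma 5 applies.

*Parts 3 and 4.* We first extend Lemma 1. Both distributions are symmetric and supported in the unit ball. They also have the following two properties.

- The convolution $\mathcal D*\mathcal D$ has a density in $L^{3/2}$. This is immediate in part 4. For the sphere, the density is proportional to $\|x\|^{-1}(4-\|x\|^2)^{(d-3)/2}$ on $\|x\|<2$.
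- The Fourier transform of $\mathcal D$ is at least $-0.403$. In part 4 it equals $\hat b^{\,2}\ge0$. For the sphere, projection onto a plane expresses it as an average of values of the Bessel function $J_0$, whose minimum exceeds $-0.403$.

Case 1 of the proof of Lemma 1 uses only the Markov property, and it gives overlap at least $q/2$ for any $m$.

In Case 2, the increment law of the modified chain is at most $2\mathcal D$. For $k\ge2$, the density $g_k$ therefore exists, has bounded support, and lies in $L^{3/2}$. With constants depending on $\mathcal D$, Jensen's inequality and the bounded support give
$$H_2\ge-2\log\int g_2^{3/2}\ge-C_{\mathcal D},\qquad H_m\le d\log m+C_{\mathcal D}.$$
Given $\varepsilon>0$, we can thus choose an even $m$, depending only on $\mathcal D$ and $\varepsilon$, so that $H_{k+2}-H_k\le\varepsilon$ for some $k\in[2,m-2]$.

Let $S$ now be convolution with $\mathcal D$. Its spectrum lies in $[-0.403,1]$, so $\|S-0.2985\,I\|\le0.7015$. The arguments for (3) and (4) give
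$$e^{-\varepsilon/4}\le0.597\,\beta+0.7015\sqrt{2+2\beta}.$$
Since $0.7015\sqrt2<1$, a sufficiently small absolute $\varepsilon$ forces $\beta\ge\beta_0$ for an absolute $\beta_0>0$. Splitting the two cases at $q=\beta_0^2/8$ gives overlap at least $\beta_0^2/16$ in both. Thus Lemma 1 holds with this overlap and with $m$ depending on $\mathcal D$.

Next we replace Lemma 2. In part 3 it is not needed, because the step size is constant. In part 4, the density $g=b*b$ is smooth, nonnegative and compactly supported. It satisfies $\|\nabla g\|^2\le2\|\nabla^2g\|_\infty\,g$, so $\sqrt g$ is Lipschitz.

Differentiating $a^{-d/2}\sqrt{g(x/a)}$ in $\log a$, as an element of $L^2$, shows that the dilates of $\mathcal D$ by $a$ and $a'$ are at Hellinger distance at most $C_{\mathcal D}|\log(a/a')|$. Squared Hellinger distances are subadditive over products. Hence Lemma 2 holds with $d/2$ replaced by a constant depending on $\mathcal D$.

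The proof of Theorem 2 uses the distribution only through Lemmas 1 and 2. It now bounds the crossing probability by $C_{\mathcal D}/\sqrt T$ for all $T$ above a threshold depending on $\mathcal D$. Both distributions satisfy $\mathbb E|\langle v,s\rangle|\ge c_{\mathcal D}\|v\|$, so (7) gives the stated gradient bounds for these $T$. Smaller $T$ are covered by (1), as in the proof of Theorem 3. ∎
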